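# A Short Proof of the Strong Equivalence Theorem for Higher-Order Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional logic programs are strongly equivalent exactly when they have the same models in the logic of here-and-there. Charalambidis, Chatziagapis, Kostopoulos and Rondogiannis recently extended this theorem to finite programs of the higher-order language $\mathcal{HOL}$ under their equilibrium semantics. Their proof rests on two definability theorems and on a theory of stratified programs. This paper gives a self-contained proof of the same theorem that needs none of these results. We name the relevant semantic elements by new constants and write the table of an interpretation as a program, using one rule and two rule schemas. One induction on types shows that, below the collapse of the interpretation, the only possible models of this program are the interpretation and the collapse itself. The theorem follows in a few lines.

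**Keywords:** Higher-Order Logic Programming, Equilibrium Logic, Strong Equivalence.

## 1 Introduction

Equilibrium logic (Pearce 1997) describes the answer sets of a program as certain minimal models in the logic of here-and-there (HT). Its best-known application concerns *strong equivalence*, which holds when one program can replace another in every context. Lifschitz et al. (2001) proved that, for propositional programs, this is the same as equivalence in HT. Turner (2003) recast the result in terms of reducts, and Lifschitz et al. (2007) extended it to programs with variables.

Stable models for higher-order programs were introduced by Bogaerts et al. (2024) through a fixpoint construction. Charalambidis et al. (2026) then gave an equilibrium semantics for the higher-order language $\mathcal{HOL}$. Their main result (Theorem 5.1 there) is that strong equivalence of $\mathcal{HOL}$ programs coincides with having the same models. To our knowledge, theirs is the only proof so far.

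The difficulty is that the arguments in the head of a rule must be variables, so a context cannot simply list facts about particular relations. Charalambidis et al. overcome this by showing that every total relation is defined by a stratified program, and that every relation is so defined with the help of an extra Boolean parameter. These two definability theorems take fourteen lemmas. They also use a splitting lemma and the theorem that a stratified program has a unique equilibrium model. The context is then built in different ways for total and non-total interpretations.

But does a context have to *define* the relations that it mentions? To separate two programs, we need only one interpretation that is an equilibrium model on one side and not on the other, and we may choose it ourselves. We can therefore assign the desired relations to new constants. The context only has to control the models that lie below the chosen interpretation. The contributions of the paper are as follows:

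- We associate with an interpretation $\mathcal I$, suitably extended to new constants, a finite program called its *diagram*. The only models of the diagram below the collapse $\widehat{\mathcal I}$ are $\mathcal I$ and $\widehat{\mathcal I}$.
- We deduce the strong equivalence theorem for all $\mathcal{HOL}$ programs, of any order. The proof uses no definability, stratification, splitting or fixpoints, and it treats total and non-total interpretations alike.

Sections 2 and 3 recall the definitions of Charalambidis et al. (2026), none of whose results is assumed. Section 4 introduces diagrams, Section 5 states the theorem, and Section 6 identifies the ideas taken from earlier work. The three short appendices contain the complete proofs.

## 2 The Language $\mathcal{HOL}$

This section fixes the syntax.

**Definition 2.1.** *Types* are generated by $\pi ::= o \mid (\pi_1\to\pi_2)$. Each type has a unique form $\pi_1\to\cdots\to\pi_n\to o$ with $n\ge 0$, and $\pi_1,\dots,\pi_n$ are called its *argument types*.

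For each type there are predicate variables $\mathsf Q,\mathsf R,\dots$ and predicate constants $\mathsf p,\mathsf q,\dots$. As in the original proof, the supply is unlimited, so a context may use new constants.

**Definition 2.2.** *Expressions* are built from variables and constants by well-typed application. A *literal* is $\mathsf E$ or ${\sim}\mathsf E$, where $\mathsf E$ is an expression of type $o$. A *rule* has the form
$$\mathsf p\ \mathsf R_1\cdots\mathsf R_n\leftarrow \mathsf L_1,\dots,\mathsf L_m ,$$
where the *head* $\mathsf p\ \mathsf R_1\cdots\mathsf R_n$ has type $o$, the $\mathsf R_i$ are distinct variables, and the *body* $\mathsf L_1,\dots,\mathsf L_m$ consists of literals. A *program* is a finite set of rules.

A body may contain variables that do not occur in the head.

## 3 Equilibrium Semantics

The truth values are $\mathbf f$, $\mathbf t^*$ and $\mathbf t$. The *truth ordering* is $\mathbf f<\mathbf t^*<\mathbf t$. The *justification ordering* $\preceq$ has $\mathbf t^*\prec\mathbf t$ as its only strict inequality. Negation is given by ${\sim}\mathbf f=\mathbf t$ and ${\sim}\mathbf t^*={\sim}\mathbf t=\mathbf f$. Thus $v\preceq w$ implies both $v\le w$ and ${\sim}v={\sim}w$.

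**Definition 3.1.** Let $[\![o]\!]=\{\mathbf f,\mathbf t^*,\mathbf t\}$. Let $[\![\pi_1\to\pi_2]\!]$ be the set of $\preceq$-monotonic functions from $[\![\pi_1]\!]$ to $[\![\pi_2]\!]$, with $\preceq$ defined pointwise.

All these sets are finite. An *argument tuple* for $\pi=\pi_1\to\cdots\to\pi_n\to o$ is a tuple $\bar a=(a_1,\dots,a_n)$ with $a_i\in[\![\pi_i]\!]$. For $\pi=o$ the only argument tuple is the empty one. We regard $d\in[\![\pi]\!]$ as a map $\bar a\mapsto d\,\bar a$ from argument tuples to truth values that is $\preceq$-monotonic in each argument.

**Definition 3.2.** An *interpretation* $\mathcal I$ maps each constant of type $\pi$ to an element of $[\![\pi]\!]$, and a *state* $s$ does the same for variables. The value $[\![\mathsf L]\!]_s(\mathcal I)$ of an expression or literal is computed from $\mathcal I$ and $s$ by function application and ${\sim}$. The value of a body is the $\le$-minimum of the values of its literals. We call $\mathcal I$ a *model* of a program if, for each rule and each state, the value of the body is $\le$ the value of the head.

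We write $\mathcal J\preceq\mathcal I$ if $\mathcal J(\mathsf p)\preceq\mathcal I(\mathsf p)$ for all constants $\mathsf p$.

**Definition 3.3.** The *total* elements of $[\![o]\!]$ are $\mathbf f$ and $\mathbf t$. A function is total if it maps total elements to total elements, and an interpretation is total if all its values are. An *equilibrium model* of $\mathsf P$ is a total model $\mathcal M$ of $\mathsf P$ such that no $\mathcal J\prec\mathcal M$ is a model of $\mathsf P$.

**Definition 3.4.** The *collapse* of $d\in[\![\pi]\!]$ is given by $\hat d\,\bar a={\sim}{\sim}(d\,\bar a)$. The collapse $\widehat{\mathcal I}$ of an interpretation assigns to each $\mathsf p$ the collapse of $\mathcal I(\mathsf p)$.

Collapsing replaces every output $\mathbf t^*$ by $\mathbf t$. The map $\hat d$ is monotonic because $d$ and ${\sim}$ are, it is total because it never returns $\mathbf t^*$, and $d\preceq\hat d$. Two elements have the same collapse exactly when they return $\mathbf f$ on the same tuples. The definition of $\preceq$ can therefore be written as
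$$d\preceq e\quad\Longleftrightarrow\quad \hat d=\hat e,\ \text{ and }\ e\,\bar a=\mathbf t\ \text{ whenever }\ d\,\bar a=\mathbf t. \tag{1}$$

We need the usual persistence property of HT, which is proved in Appendix A.

**Lemma 3.1.** *If $\mathcal I$ is a model of a program, then so is $\widehat{\mathcal I}$.*

## 4 The Diagram of an Interpretation

In this section we turn the table of an interpretation into a program.

Fix a finite set $\Sigma_0$ of constants. Let $\mathcal T$ be the least set of types that contains $o$ and the types of the constants in $\Sigma_0$, and is closed under taking argument types. For every $\pi\in\mathcal T$ and $d\in[\![\pi]\!]$, choose a separate constant $\mathsf c_d:\pi$ outside $\Sigma_0$, called the *name* of $d$. Let $\Sigma$ consist of $\Sigma_0$ and all the names. Both $\mathcal T$ and $\Sigma$ are finite.

**Definition 4.1.** An interpretation $\mathcal I$ is *prepared* if $\mathcal I(\mathsf c_d)=d$ for every name, and $\mathcal I(\mathsf p)$ is constantly $\mathbf f$ for every $\mathsf p\notin\Sigma$.

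Every interpretation agrees on $\Sigma_0$ with a prepared one. (If one prefers to interpret only the constants occurring in the programs at hand, the clause about $\mathsf p\notin\Sigma$ is simply dropped.)

We would like to record an entry $\mathcal I(\mathsf p)\,\bar a=v$ by saying that $\mathsf p\ \mathsf c_{a_1}\cdots\mathsf c_{a_n}$ and $\mathsf c_v$ imply each other. One direction is already a rule. For the other, we put variables in the head and test them in the body.

**Definition 4.2.** Let $\bar a$ be an argument tuple for $\pi=\pi_1\to\cdots\to\pi_n\to o\in\mathcal T$. Define $\delta_{\bar a}\in[\![\pi]\!]$ by
$$\delta_{\bar a}\,\bar x=\begin{cases}\mathbf f,&\text{if }\hat x_i=\hat a_i\text{ for all } i,\\ \mathbf t,&\text{otherwise.}\end{cases}$$
The *guard* $\mathsf G_{\bar a}$, in the variables $\mathsf R_1:\pi_1,\dots,\mathsf R_n:\pi_n$, consists of:

- the negative literal ${\sim}(\mathsf c_{\delta_{\bar a}}\ \mathsf R_1\cdots\mathsf R_n)$;
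- the positive literal $\mathsf R_i\ \mathsf c_{b_1}\cdots\mathsf c_{b_k}$, for every $i$ and every argument tuple $\bar b$ for $\pi_i$ with $a_i\,\bar b=\mathbf t$.

The map $\delta_{\bar a}$ is monotonic because, by (1), comparable arguments have the same collapse. The names $\mathsf c_{b_j}$ exist because $\mathcal T$ is closed under argument types. The two parts of the guard express the two conditions that (1) gives for "$a_i\preceq\mathsf R_i$ for all $i$". For $n=0$ the guard is just ${\sim}\mathsf c_{\mathbf f}$.

**Definition 4.3.** The *diagram* $\mathsf D_{\mathcal I}$ of a prepared interpretation $\mathcal I$ consists of the rules
$$
\begin{aligned}
\mathsf c_{\mathbf t}&\leftarrow{\sim}\mathsf c_{\mathbf f} &&\text{(D1)}\\
\mathsf c_v&\leftarrow \mathsf p\ \mathsf c_{a_1}\cdots\mathsf c_{a_n} &&\text{(D2)}\\
\mathsf p\ \mathsf R_1\cdots\mathsf R_n&\leftarrow \mathsf c_v,\ \mathsf G_{\bar a} &&\text{(D3)}
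\end{aligned}
$$
where $\mathsf p$ ranges over $\Sigma$, $\bar a$ ranges over the argument tuples for the type of $\mathsf p$, and $v=\mathcal I(\mathsf p)\,\bar a$.

The diagram is finite, so it is a program. Note that $\mathsf p$ ranges over the names as well as over $\Sigma_0$.

**Example 4.1.** Let $\Sigma_0=\{\mathsf p\}$ with $\mathsf p:o\to o$, and let $\mathcal I$ be the prepared interpretation with $\mathcal I(\mathsf p)=\{(\mathbf f,\mathbf t),(\mathbf t^*,\mathbf t^*),(\mathbf t,\mathbf t)\}$. Here $\delta_{\mathbf f}$ is the function ${\sim}{\sim}$, while $\delta_{\mathbf t^*}=\delta_{\mathbf t}$ is the function ${\sim}$. The three entries of $\mathcal I(\mathsf p)$ give the rules
$$
\begin{array}{ll}
\mathsf c_{\mathbf t}\leftarrow\mathsf p\ \mathsf c_{\mathbf f} & \qquad\mathsf p\ \mathsf R\leftarrow\mathsf c_{\mathbf t},\ {\sim}(\mathsf c_{\sim\sim}\ \mathsf R)\\
\mathsf c_{\mathbf t^*}\leftarrow\mathsf p\ \mathsf c_{\mathbf t^*} & \qquad\mathsf p\ \mathsf R\leftarrow\mathsf c_{\mathbf t^*},\ {\sim}(\mathsf c_{\sim}\ \mathsf R)\\
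\mathsf c_{\mathbf t}\leftarrow\mathsf p\ \mathsf c_{\mathbf t} & \qquad\mathsf p\ \mathsf R\leftarrow\mathsf c_{\mathbf t},\ {\sim}(\mathsf c_{\sim}\ \mathsf R),\ \mathsf R
\end{array}
$$
The diagram also contains (D1) and the corresponding rules for the names. $\Box$

Intuitively, in a model below $\widehat{\mathcal I}$ the diagram ties each entry of value $v$ to the atom $\mathsf c_v$. The atoms $\mathsf c_{\mathbf f}$ and $\mathsf c_{\mathbf t}$ cannot change. The only remaining freedom is whether $\mathsf c_{\mathbf t^*}$ has the value $\mathbf t^*$ or $\mathbf t$. The next lemma, proved in Appendix B, makes this precise.

**Lemma 4.1.** *Let $\mathcal I$ be prepared.*

1. *$\mathcal I$ is a model of $\mathsf D_{\mathcal I}$.*
2. *If $\mathcal J\preceq\widehat{\mathcal I}$ is a model of $\mathsf D_{\mathcal I}$, then $\mathcal J=\mathcal I$ or $\mathcal J=\widehat{\mathcal I}$.*

## 5 The Strong Equivalence Theorem

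We now use diagrams as contexts.

**Definition 5.1.** Programs $\mathsf P_1$ and $\mathsf P_2$ are *strongly equivalent* if the equilibrium models of $\mathsf P_1\cup\mathsf P$ and of $\mathsf P_2\cup\mathsf P$ coincide for every program $\mathsf P$.

**Example 5.1.** Let $\mathsf P_1=\{\mathsf p\ \mathsf R\leftarrow\mathsf p\ \mathsf R\}$ and $\mathsf P_2=\{\mathsf p\ \mathsf R\leftarrow\mathsf p\ \mathsf Q\}$. Every interpretation is a model of $\mathsf P_1$, whereas the models of $\mathsf P_2$ are those in which $\mathsf p$ denotes a constant function. The interpretation $\mathcal I$ of Example 4.1 is thus a model of $\mathsf P_1$ only, and $\widehat{\mathcal I}$ is a model of both. By Lemmas 3.1 and 4.1, $\widehat{\mathcal I}$ is an equilibrium model of $\mathsf P_2\cup\mathsf D_{\mathcal I}$ but not of $\mathsf P_1\cup\mathsf D_{\mathcal I}$. $\Box$

The general argument has two steps. Adding the rule $\mathsf c_{\mathbf t^*}\leftarrow\mathsf c_{\mathbf t}$ to the diagram excludes $\mathcal I$, and the resulting context detects whether $\widehat{\mathcal I}$ is a model of a program. If it is, the diagram alone detects whether $\mathcal I$ is a model too, as in the example. The proof is in Appendix C.

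**Theorem 5.1** (Charalambidis et al. 2026). *Two $\mathcal{HOL}$ programs are strongly equivalent if and only if their models coincide.*

## 6 Why Is Definability Not Needed?

The plan of the proof is that of Lifschitz et al. (2001). Their propositional context asserts the atoms of value $\mathbf t$ and makes the atoms of value $\mathbf t^*$ imply one another, which leaves only an interpretation and its collapse as candidates. Naming all elements of a structure and recording its tables is Robinson's method of diagrams (see Hodges 1993).

Several devices are adapted from Charalambidis et al. (2026). They use an atom of value $\mathbf t^*$ to switch between a relation and its collapse, and they compare arguments by their collapses. In their definability proofs they also test a variable by applying it to terms for elements of smaller types, and argue by induction on types.

The simplification comes from three changes.

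- **Names are assigned their values by the interpretation.** They obey the same two schemas as all other constants, so one induction handles both the names and the program's own predicates. Models of the diagram that are not below $\widehat{\mathcal I}$ play no role, so no uniqueness theorem is needed.
- **Collapses are compared under negation.** A negative literal has the same value in all interpretations below $\widehat{\mathcal I}$. We may therefore use $\mathsf c_{\delta_{\bar a}}$ without first deriving anything about it from the rules, and no equality predicate has to be programmed.
- **The switch is a new atom.** Since $\mathcal I(\mathsf c_{\mathbf t^*})=\mathbf t^*$, we always have $\mathcal I\prec\widehat{\mathcal I}$, and $\widehat{\mathcal I}$ is the only candidate equilibrium model that we consider. We never need an equilibrium model containing a total relation that returns $\mathbf t^*$ on some non-total argument.

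The definability and stratification theorems of Charalambidis et al. are of independent interest, and we do not reprove them. In particular, diagrams are not stratified.

Finally, the proof shows that it suffices to consider contexts whose constants and variables have types in the set $\mathcal T$ determined by the constants of the two programs. It also uses only two facts about those programs: being a model depends on finitely many constants, and it is preserved by collapse. This may be useful for richer rule languages over the same semantic domains.

## Appendix A: Proofs of Section 3

**Lemma 3.1.** *If $\mathcal I$ is a model of a program, then so is $\widehat{\mathcal I}$.*

*Proof.* Fix a state $s$. By induction, $[\![\mathsf E]\!]_s(\mathcal I)\preceq[\![\mathsf E]\!]_s(\widehat{\mathcal I})$ for every expression $\mathsf E$: in the application step, $g\preceq h$ and $a\preceq b$ give $g\,a\preceq g\,b\preceq h\,b$. Hence the same literals have value $\mathbf f$ under $\mathcal I$ and $\widehat{\mathcal I}$. If the body of a rule is not $\mathbf f$ under $\widehat{\mathcal I}$, it is therefore not $\mathbf f$ under $\mathcal I$. Then the value $\mathcal I(\mathsf p)\,s(\mathsf R_1)\cdots s(\mathsf R_n)$ of the head is not $\mathbf f$, so the head has value $\mathbf t$ under $\widehat{\mathcal I}$. $\Box$

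## Appendix B: Proofs of Section 4

**Lemma 4.1.** *Let $\mathcal I$ be prepared.*

1. *$\mathcal I$ is a model of $\mathsf D_{\mathcal I}$.*
2. *If $\mathcal J\preceq\widehat{\mathcal I}$ is a model of $\mathsf D_{\mathcal I}$, then $\mathcal J=\mathcal I$ or $\mathcal J=\widehat{\mathcal I}$.*

*Proof of part 1.* In (D1) and (D2), head and body have the same value under $\mathcal I$. Consider (D3) in a state with $s(\mathsf R_i)=x_i$, and suppose that the body is not $\mathbf f$. Then $v\ne\mathbf f$, and the negative literal gives $\hat x_i=\hat a_i$ for all $i$. So
$$\mathcal I(\mathsf p)\,\bar x\ \preceq\ \mathcal I(\mathsf p)\,\hat a_1\cdots\hat a_n\ \succeq\ \mathcal I(\mathsf p)\,\bar a=v .$$
As $\mathbf f$ is $\preceq$-comparable only with itself, the head is at least $\mathbf t^*$. If the body is $\mathbf t$, then moreover $v=\mathbf t$, and the positive literals give $x_i\,\bar b=\mathbf t$ whenever $a_i\,\bar b=\mathbf t$. By (1), $a_i\preceq x_i$ for all $i$, and so $\mathcal I(\mathsf p)\,\bar x\succeq\mathcal I(\mathsf p)\,\bar a=\mathbf t$.

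*Proof of part 2.* Since $\mathcal J\preceq\widehat{\mathcal I}$, we have:
$$\text{for every constant }\mathsf p,\quad \mathcal J(\mathsf p)\text{ and }\mathcal I(\mathsf p)\text{ return }\mathbf f\text{ on the same tuples.}\tag{2}$$
In particular, $\mathcal J$, $\mathcal I$ and $\widehat{\mathcal I}$ agree outside $\Sigma$. Also $\mathcal J(\mathsf c_{\mathbf f})=\mathbf f$ and $\mathcal J(\mathsf c_{\mathbf t^*})\in\{\mathbf t^*,\mathbf t\}$, and (D1) gives $\mathcal J(\mathsf c_{\mathbf t})=\mathbf t$. Thus $v\preceq\mathcal J(\mathsf c_v)$ for each truth value $v$. We claim that, for all $\mathsf p\in\Sigma$ and all argument tuples $\bar a$,
$$\mathcal J(\mathsf p)\,\bar a=\mathcal J(\mathsf c_v),\qquad\text{where } v=\mathcal I(\mathsf p)\,\bar a. \tag{3}$$
This suffices: it gives $\mathcal J=\mathcal I$ if $\mathcal J(\mathsf c_{\mathbf t^*})=\mathbf t^*$, and $\mathcal J=\widehat{\mathcal I}$ if $\mathcal J(\mathsf c_{\mathbf t^*})=\mathbf t$.

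We prove (3) by induction on the size of the type of $\mathsf p$. Since $v\preceq\mathcal J(\mathsf c_v)$, any constant $\mathsf q$ that satisfies (3) on all tuples has $\mathcal I(\mathsf q)\preceq\mathcal J(\mathsf q)$. So the induction hypothesis gives $d\preceq\mathcal J(\mathsf c_d)$ for every name of smaller type than $\mathsf p$.

Evaluate $\mathsf G_{\bar a}$ under $\mathcal J$ in a state with $s(\mathsf R_i)=a_i$. Its negative literal is $\mathbf t$ by (2), because $\delta_{\bar a}\,\bar a=\mathbf f$. Each positive literal is $\mathbf t$ as well, because
$$a_i\ \mathcal J(\mathsf c_{b_1})\cdots\mathcal J(\mathsf c_{b_k})\ \succeq\ a_i\,\bar b=\mathbf t .$$
Using in turn (D3), the inequalities $a_i\preceq\mathcal J(\mathsf c_{a_i})$, and (D2), we obtain
$$\mathcal J(\mathsf c_v)\ \le\ \mathcal J(\mathsf p)\,\bar a\ \preceq\ \mathcal J(\mathsf p)\ \mathcal J(\mathsf c_{a_1})\cdots\mathcal J(\mathsf c_{a_n})\ \le\ \mathcal J(\mathsf c_v).$$
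Since $\preceq$ implies $\le$, this proves (3). The argument covers the base type $o$, where $n=0$ and the induction hypothesis is not used. $\Box$

## Appendix C: Proofs of Section 5

**Theorem 5.1.** *Two $\mathcal{HOL}$ programs are strongly equivalent if and only if their models coincide.*

*Proof.* If the models of $\mathsf P_1$ and $\mathsf P_2$ coincide, then so do those of $\mathsf P_1\cup\mathsf P$ and $\mathsf P_2\cup\mathsf P$, for any $\mathsf P$. The models of a program determine its equilibrium models, so $\mathsf P_1$ and $\mathsf P_2$ are strongly equivalent.

Conversely, let $\mathsf P_1$ and $\mathsf P_2$ be strongly equivalent, and let $\mathcal I$ be a model of $\mathsf P_1$. By symmetry, it is enough to show that $\mathcal I$ is a model of $\mathsf P_2$. Take for $\Sigma_0$ the set of constants of $\mathsf P_1\cup\mathsf P_2$. Values outside $\Sigma_0$ matter to neither program, so we may assume that $\mathcal I$ is prepared. Put
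$$\mathsf D=\mathsf D_{\mathcal I},\qquad \mathsf D^+=\mathsf D\cup\{\mathsf c_{\mathbf t^*}\leftarrow\mathsf c_{\mathbf t}\}.$$
By Lemma 4.1(1) and Lemma 3.1, both $\mathcal I$ and the total interpretation $\widehat{\mathcal I}$ are models of $\mathsf P_1\cup\mathsf D$.

The extra rule of $\mathsf D^+$ holds in $\widehat{\mathcal I}$ and fails in $\mathcal I$. By Lemma 4.1(2), $\widehat{\mathcal I}$ is therefore an equilibrium model of $\mathsf P_1\cup\mathsf D^+$, and hence of $\mathsf P_2\cup\mathsf D^+$. In particular, $\widehat{\mathcal I}$ is a total model of $\mathsf P_2\cup\mathsf D$.

On the other hand, $\mathcal I\prec\widehat{\mathcal I}$, so $\widehat{\mathcal I}$ is not an equilibrium model of $\mathsf P_1\cup\mathsf D$, and hence not of $\mathsf P_2\cup\mathsf D$. Thus $\mathsf P_2\cup\mathsf D$ has a model $\mathcal J\prec\widehat{\mathcal I}$. By Lemma 4.1(2), $\mathcal J=\mathcal I$. So $\mathcal I$ is a model of $\mathsf P_2$. $\Box$
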